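\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf Covering Correlated Gaussian Tests by Samples of Independent Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many guarantees in large-scale testing are derived for independent statistics, whereas the statistics met in practice are correlated. We show that jointly normal statistics with unit variances and any correlation matrix $\Sigma$ can be assembled exactly from independent ones. One can construct $m$ vectors, each with independent coordinates and the same marginals as the data, so that every statistic equals the corresponding coordinate of one of them. The $m$ vectors may depend on one another. The smallest possible $m$ lies between the largest eigenvalue of $\Sigma$ and an absolute constant times that eigenvalue, in every dimension. Twelve vectors suffice when all eigenvalues are within $1/200$ of one. It follows that a countable Gaussian field with unit variances can be assembled from finitely many independent fields if and only if its covariance operator is bounded. Bounds for monotone subadditive costs of testing errors carry over from independence, at the price of a factor $m$. When the number of signals is known, we also obtain finite-sample control of the false negative proportion with location-dependent thresholds learned from the data within a Vapnik--Chervonenkis class.
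\end{abstract}

\section{Introduction}

Presurgical brain mapping and genetic association studies examine a very large number of correlated test statistics, and in both a missed signal can cost more than a false alarm. Retaining weak signals requires a low threshold, at which many noise variables are selected too. The analyst must therefore understand the set of selected noise variables: how large it is, where it lies, and what it will cost to follow up. For independent tests this set is a Bernoulli sample. For correlated tests it is common to reason as if there were an effective number of independent ones, often computed from the eigenvalues of the correlation matrix \citep{LiJi}.

\cite{JH} made this reasoning precise for false negative control. For $p$ jointly normal statistics, they wrote the mean absolute correlation as $p^{-\eta}$ and added $\eta$ to the phase diagram of \cite{DJ}. With $p^{1-\gamma}$ signals of intensity at least $\sqrt{2r\log p}$, their condition for controlling the false negative proportion (FNP) is $r>\min\{\gamma,2\gamma-\eta\}$. The analysis is asymptotic, and it rests on the variance of the number of false positives at one common threshold. This leaves a more basic question. Does a single measure of dependence govern only such counts, or does it govern how the whole vector of statistics is related to an independent one?

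We answer this question for jointly normal statistics $Z_1,\dots,Z_p$ with unit variances and correlation matrix $\Sigma$. Let $\chi(\Sigma)$ be the least $m$ for which there are vectors $X^1,\dots,X^m$, each having independent coordinates and the same marginals as $Z$, such that
\[
Z_j\in\{X^1_j,\dots,X^m_j\}\quad\text{for all } j, \text{ almost surely}.
\]
The vectors may depend on one another. Writing $\|\Sigma\|$ for the largest eigenvalue, we prove that
\[
\|\Sigma\|\le\chi(\Sigma)\le C\|\Sigma\|
\]
for an absolute constant $C$. No sparsity, decay or sign condition is placed on the correlations. The representation keeps the value and the location of every statistic, so it applies to all thresholds at once, however far in the tail. We use it to transfer bounds on the cost of errors from independence, and to control the FNP with learned thresholds when the number of signals is known.

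The statement is familiar when most pairs of variables are exactly independent. A proper coloring of a dependency graph then splits the variables into independent families \citep{Janson}, and exceedance sets are dominated by Bernoulli sets of higher density \citep{LSS}. A general correlation matrix has a complete dependency graph, so these arguments give nothing useful. Results for general Gaussian dependence include variance bounds and limit theorems for the empirical distribution function \citep{AS,DR,Hou}, and H\"older inequalities with exponent $\|\Sigma\|$ \citep{CDP}. Covering is a stronger kind of conclusion. Section 3 shows that, without joint normality, it can fail even when every convex function of every centered sum obeys an independent-sample bound.

Our proof uses two earlier results. The solution of the Kadison--Singer problem by \cite{MSS} reduces the problem to matrices near the identity. The closest work is that of \cite{Li}, who showed that a random set whose inclusion probabilities are at most those of a Bernoulli set can be placed inside the union of two such Bernoulli sets. A related representation by sums of Gaussian vectors is due to \cite{HST}. Li's hypothesis fails for correlated normal variables, because $P(Z_1>t,Z_2>t)/P(Z_1>t)^2$ is unbounded for any positively correlated standard normal pair. The new step is a random coloring of the coordinates, depending on their values, that restores the hypothesis within each color.

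\section{Method and Theory}

Throughout, we assume that
\begin{equation}\label{model}
Z=(Z_1,\dots,Z_p)\sim N_p(\mu,\Sigma),
\end{equation}
where $\Sigma=(\sigma_{ij})$ is a correlation matrix, possibly singular. We write $\|\cdot\|$ for the operator norm of a matrix and $|\cdot|$ for the Euclidean norm. The subvector and principal submatrix indexed by $J$ are $Z_J$ and $\Sigma_J$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The letter $C$ denotes an absolute constant that may change from line to line.

An \emph{independent sample} is a vector with law $N_p(\mu,I)$. We say that $m$ independent samples \emph{cover} $Z$ if they can be defined jointly with $Z$ so that $Z_j\in\{X^1_j,\dots,X^m_j\}$ for all $j$, almost surely. The covering number $\chi(\Sigma)$ is the least such $m$. It does not depend on $\mu$.

\subsection{Covering under the Gaussian assumption}

\begin{theorem}\label{thm:main}
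Consider model (\ref{model}).
\begin{enumerate}
\item[(a)] If $\|\Sigma-I\|\le 1/200$, then $\chi(\Sigma)\le 12$.
\item[(b)] For every $\Sigma$ there is a partition $J_1,\dots,J_L$ of $\{1,\dots,p\}$, depending only on $\Sigma$, such that $L\le C\|\Sigma\|$ and each $Z_{J_g}$ is covered by twelve independent samples.
\item[(c)] For every $\Sigma$, we have $\|\Sigma\|\le\chi(\Sigma)\le C\|\Sigma\|$.
\end{enumerate}
\end{theorem}

Part (b) gives an exact meaning to an effective number of tests. Up to absolute constants, the data consist of $\|\Sigma\|$ groups, and each group is drawn value for value from samples of independent tests. In particular, for any fixed thresholds, the false positives in a group lie in the union of twelve Bernoulli sets that have the original marginal probabilities. The same holds for the false negatives.

The theorem also interprets the calibration of \cite{JH},
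\[
\bar\rho=p^{-2}\sum_{i,j}|\sigma_{ij}|=p^{-\eta}.
\]
The norm $\|\Sigma\|$ is at most the largest absolute row sum. By Markov's inequality, for any $\delta\in(0,1)$, all but $\delta p$ of the tests are therefore covered by $Cp^{1-\eta}/\delta$ independent samples. If the correlations are nonnegative, then $\|\Sigma\|\ge p\bar\rho$, so covering all the tests takes at least $p^{1-\eta}$ samples.

Because the dimension does not enter, the result extends to infinite fields.

\begin{corollary}\label{cor:field}
A countable jointly normal family with unit variances is covered by finitely many independent families with the same marginals if and only if its covariance matrix is a bounded operator on $\ell^2$.
\end{corollary}

For a stationary field on $\mathbb Z^d$, the condition is that it has a bounded spectral density.

Next, let $T$ be a nonnegative measurable function of finite sets of pairs $(j,z)$. Call $T$ a \emph{subadditive cost} if
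\[
T(D)\le T(D\cup D')\le T(D)+T(D')\quad\text{for all } D,D'.
\]
Write $T_J(z)=T(\{(j,z_j):j\in J\})$, and omit $J$ when it contains all indices. Examples are a weighted count of errors, the largest number of missed signals in any member of a family of brain regions, and the least number of assay panels needed to retest all false positives. The last is a set cover number, which in general is not a maximum of sums.

\begin{corollary}\label{cor:cost}
Under (\ref{model}), let $X\sim N_p(\mu,I)$, let $m=\chi(\Sigma)$, and take the partition in Theorem \ref{thm:main}(b). For every subadditive cost $T$ and every $x\ge0$,
\[
P\{T(Z)>mx\}\le m\,P\{T(X)>x\}
\qquad\text{and}\qquad
E\,T(Z)\le 12\sum_{g=1}^L E\,T_{J_g}(X).
\]
\end{corollary}

A few strong factors can make $\|\Sigma\|$ of order $p$. Far fewer samples are then needed if we exclude the event that the factors are unusually large.

\begin{proposition}\label{prop:factor}
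Under (\ref{model}), suppose that $Z_j=\mu_j+b_j^TW+a_jY_j$ with $a_j\ge a>0$. Here $W$ is a standard normal vector, $Y\sim N_p(0,\Sigma_0)$ is independent of $W$, and $\Sigma_0$ is a correlation matrix. For every $w>0$, there are $2\chi(\Sigma_0)\lceil e^{w/2}/a\rceil$ independent samples that cover $Z$ on the event $\{|W|^2\le w\}$.
\end{proposition}

\subsection{FNP control with learned thresholds}

Let $I_0=\{j:\mu_j=0\}$, let $I_1$ be its complement, and let $s=|I_1|\ge1$. As in Theorem 2.1 of \cite{JH}, we take $s$ to be known. A selection rule is a vector $t\in[t_0,\infty]^p$, where $t_0\ge0$ is fixed, and it selects $\{j:Z_j>t_j\}$. Let $R(t)$ be the number selected and $\FP(t)$ the number selected from $I_0$. Then
\[
\FNP(t)=1-\frac{R(t)-\FP(t)}{s},
\qquad\text{and we put}\qquad
\widehat{\FNP}(t)=1-\frac{R(t)-\sum_{j=1}^p\bar\Phi(t_j)}{s}.
\]

Let $\mathcal T$ be a fixed countable family of rules. Assume that the sets $\{(j,x):x>t_j\}$, $t\in\mathcal T$, have Vapnik--Chervonenkis (VC) dimension at most $V$, where $V\ge1$. Common thresholds have $V=1$. If $u_j\in\R^V$ lists spatial basis functions or annotations at location $j$, the rules $t_j=\max\{t_0,a^Tu_j\}$ with $a\in\mathbb Q^V$ have dimension at most $V$. Put
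\[
q=\bar\Phi(t_0),\qquad \rho_*=\min\{\bar\rho,\ \|\Sigma\|/p\}.
\]

\begin{theorem}\label{thm:fnp}
Under (\ref{model}) and the assumptions of this subsection, there is an absolute constant $C_0$ such that
\begin{equation}\label{unif}
E\sup_{t\in\mathcal T}|\FP(t)-E\,\FP(t)|\le M:=C_0\,p\min\{q,\sqrt{V\rho_*q}\}.
\end{equation}
Fix $\alpha,\beta\in(0,1)$ and let $\omega=M/(\alpha s)$. Let $\hat t$ minimize $R(t)$ over the rules $t\in\mathcal T$ with $\widehat{\FNP}(t)\le\beta-\omega$. If there is no such rule, select all variables. With probability at least $1-\alpha$, both of the following hold:
\begin{enumerate}
\item[(i)] $\FNP(\hat t)\le\beta$;
\item[(ii)] $R(\hat t)\le R(t)$ for every $t\in\mathcal T$ with $\FNP(t)\le\beta-2\omega-q$.
\end{enumerate}
\end{theorem}

This is the dual control method of \cite{JH} with a safety margin and a wider family of rules. The rule is learned and applied on the same data, and the only information needed about $\Sigma$ is an upper bound on $\rho_*$.

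To place the result in the phase diagram, let $s=p^{1-\gamma}$, $\rho_*\le p^{-\eta}$, $V\le p^{\nu}$ and $t_0=\sqrt{2r_0\log p}$ with $r_0>0$. For fixed $\alpha$, the margin $2\omega+q$ tends to zero whenever
\[
r_0>\min\{\gamma,\ 2\gamma-\eta+\nu\}.
\]
If also $\min_{j\in I_1}\mu_j-t_0\to\infty$ and $\mathcal T$ contains the constant rule $t_0$, then $\FNP(t_0)\to0$ in probability, so (ii) is not vacuous. At $\nu=0$ we recover the line of \cite{JH}. Learning $p^\nu$ parameters has the same effect on this sufficient condition as lowering $\eta$ by $\nu$.

\subsection{Coloring algorithm}\label{sec:alg}

We now describe the construction behind Theorem \ref{thm:main}(a). It acts on the unobserved noise and is used only in the proof. Put $\epsilon=1/200$, and let $Y\sim N_p(0,I+\Delta)$, where $\Delta$ has zero diagonal and $\|\Delta\|\le\epsilon$. Write
\begin{equation}\label{split}
Y=U+\xi,\qquad U\sim N_p(0,\epsilon I+\Delta),\qquad \xi\sim N_p(0,(1-\epsilon)I),
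\end{equation}
with $U$ and $\xi$ independent. For a set $D$ of indices, let $\Gamma^D$ be the Schur complement of $I-10\Delta$ after eliminating $D$. Define $B^D$, indexed by the complement of $D$, by
\[
\Gamma^D=I-10B^D .
\]
In particular, $B^\emptyset=\Delta$.

\medskip
\noindent{\bf Algorithm 1.} \emph{Input:} $U$, $Y$ and $\Delta$. \emph{Output:} one of six colors for each index.
\begin{enumerate}
\item Call $j$ \emph{active} if $|Y_j|>2\max\{1,|U_j|\}$. Give each inactive index one of two reserved colors by an independent fair coin.
\item Order the active indices by decreasing $|Y_j|$, and write $i\prec j$ if $i$ comes before $j$. With $D_i=\{l:l\prec i\}$, compute for $i\prec j$
\[
b_{ji}=B^{D_i}_{ji},\qquad \kappa_i=10/\Gamma^{D_i}_{ii},\qquad
Q_{ji}=b_{ji}Y_jY_i+\tfrac12\kappa_i b_{ji}^2Y_j^2 .
\]
\item Build two sign sequences $x^1,x^2$ in this order. At index $j$, toss a new fair coin $c_j\in\{1,2\}$. For $c=1,2$, with $\operatorname{sgn}0=1$, set
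\[
H^c_j=\sum_{i\prec j}Q_{ji}x^c_i,\qquad
x^c_j=\begin{cases}-\operatorname{sgn}H^c_j,&c=c_j,\\ +\operatorname{sgn}H^c_j,&c\ne c_j.\end{cases}
\]
\item Give the active index $j$ the color $(c_j,x_j^{c_j})$.
\end{enumerate}

Choosing a sign against a running sum is a standard idea in online vector balancing; see, for example, \cite{ALS}. We run two sequences so that each is exactly a sequence of independent fair signs, while every index is balanced in one of them. Large values that reinforce one another can then share a color only if other large values offset them, which is unlikely. The Schur complements limit how much any single value can offset.

\section{Examples}

We first consider the three dependence structures studied by \cite{JH}, and then one with correlations of both signs.
\begin{itemize}
\item \emph{Autoregressive.} If $\sigma_{ij}=\lambda^{|i-j|}$ with $0\le\lambda<1$, then $\|\Sigma\|\le(1+\lambda)/(1-\lambda)$. The covering number is bounded in $p$.
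\item \emph{Block dependence.} For blocks of size $k$ with common correlation $\varrho\ge0$, we have $\|\Sigma\|=1+(k-1)\varrho=p\bar\rho$. The covering number has exact order $p^{1-\eta}$.
\item \emph{Factor model.} If $\Sigma$ is the correlation matrix of $\tau hh^T+I$, Proposition \ref{prop:factor} applies with $\Sigma_0=I$ and $a^{-2}=1+\tau\max_jh_j^2$. For fixed $\tau,\alpha$ and $\max_j|h_j|=O(\sqrt{\log p})$, a total of $O(\sqrt{\log p})$ samples cover $Z$ with probability $1-\alpha$.
\item \emph{Dense signed correlations.} Let $K$ be a symmetric conference matrix: it has zero diagonal, other entries $\pm1$, and $K^2=(p-1)I$. For $\Sigma=I+K/(200\sqrt{p-1})$, every pair is correlated and $\eta\to1/2$. Twelve samples nevertheless suffice.
\end{itemize}

The last example separates covering from moment comparisons. Take the Kneser graph whose vertices are the $k$-subsets of $\{1,\dots,3k\}$, two being adjacent when they are disjoint. Put independent uniform labels on the edges. Let $Z_j$ be an injective measurable function of the labels at vertex $j$, chosen to have law $N(0,1)$. These variables are not jointly normal.

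The set $J$ of vertices containing a uniformly chosen point has no edges, and it includes each vertex with probability $1/3$. Let $X$ have independent standard normal coordinates. For centered vector-valued $f_j$ and convex $\Psi$, Jensen's inequality gives, as in \cite{Janson},
\[
E\Psi\Big(\sum_jf_j(Z_j)\Big)\le E\Psi\Big(3\sum_{j\in J}f_j(X_j)\Big)\le E\Psi\Big(3\sum_jf_j(X_j)\Big).
\]
However, an independent sample cannot agree with $Z$ at two adjacent vertices, since its two coordinates almost surely encode different labels for the shared edge. A cover therefore needs at least as many samples as the chromatic number, which is $k+2$ \citep{Lovasz}. Thus the comparison holds with constant $3$ while the covering number is unbounded.

\section{Conclusion and Discussion}

For jointly normal tests with unit variances, the largest eigenvalue of the correlation matrix determines, up to an absolute constant, how many independent samples are needed to reproduce the data exactly. Since locations are preserved, the representation applies to spatial and cost-based summaries of errors as well as to counts.

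The constants are large, and we have not tried to optimize them. Theorem \ref{thm:fnp} is valid for every $p$, but its margin would need a much smaller constant to be used in data analysis. We report no numerical study for this reason. The covering samples are shown to exist, but the proof gives no efficient way to generate them. We do not know the best constant in Theorem \ref{thm:main}(c), or whether two samples suffice in some fixed operator norm neighborhood of the identity.

\section{Appendix}

This section contains the proofs. In covering arguments we take $\mu=0$. The vector $X$ has independent standard normal coordinates, and $\epsilon=1/200$.

\subsection{Proof of Theorem \ref{thm:main}}

Let $Y$ be a random vector and $S$ a random set of its indices. We call $(Y,S)$ \emph{spread} if
\begin{equation}\label{spread}
E\big[h(Y_G)1\{G\subset S\}\big]\le E\,h(X_G)
\end{equation}
for every fixed index set $G$ and every measurable $h\ge0$. The two lemmas below are proved in Sections \ref{sec:color} and \ref{sec:two}.

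\begin{lemma}\label{lem:color}
For each of the six color classes $S$ produced by Algorithm 1, the pair $(Y,S)$ is spread.
\end{lemma}

\begin{lemma}\label{lem:two}
If $(Y,S)$ is spread, it can be coupled with standard normal vectors $X$ and $X'$ so that $Y_j\in\{X_j,X'_j\}$ for all $j\in S$, almost surely.
\end{lemma}

For (a), run Algorithm 1 with $Y=Z$. For each color class $S$, draw $(X,X')$ from its conditional law given $(Y,S)$ in Lemma \ref{lem:two}. Each of the twelve resulting vectors is standard normal, and together they cover $Z$.

For (b), we use two results of \citet[Corollary 1.5 and Theorem 6.1]{MSS}.
\begin{enumerate}
\item[(M1)] If $\sum_ju_ju_j^T=I$ and $|u_j|^2\le\delta$ for all $j$, then for every integer $n\ge1$ the indices can be split into $n$ sets $J$, each with $\|\sum_{j\in J}u_ju_j^T\|\le(n^{-1/2}+\delta^{1/2})^2$.
\item[(M2)] For every $\delta>0$ there is an integer $n(\delta)$ such that the indices of any symmetric matrix $\Delta$ with zero diagonal can be split into $n(\delta)$ sets $J$, each with $\|\Delta_J\|\le\delta\|\Delta\|$.
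\end{enumerate}
Let $\lambda=\|\Sigma\|\ge1$, and choose vectors $u_j$ with Gram matrix $\Sigma/\lambda$. Then $|u_j|^2=1/\lambda$ and $\sum_ju_ju_j^T\preceq I$. Add vectors of squared length at most $1/\lambda$ to make the sum equal to $I$, and apply (M1) with $n=\lceil\lambda\rceil$. After the added vectors are discarded, each part satisfies $\|\Sigma_J\|\le4$, and hence $\|\Sigma_J-I\|\le3$. Apply (M2) to each $\Sigma_J-I$ with $\delta=1/600$. This gives a partition with
\begin{equation}\label{paving}
L\le C\|\Sigma\|,\qquad \|\Sigma_{J_g}-I\|\le\epsilon\quad(g=1,\dots,L),
\end{equation}
and (a) applies to every group.

Extending each group's samples by fresh independent coordinates gives $\chi(\Sigma)\le12L$. Conversely, suppose that $X^1,\dots,X^m$ cover $Z$. Then $|Z|^2\le\sum_a|X^a|^2$, so H\"older's inequality gives
\[
Ee^{\theta|Z|^2}\le Ee^{m\theta|X|^2}<\infty\qquad\text{for all }0<\theta<1/(2m).
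\]
The left side is finite only if $\theta<1/(2\lambda)$. Hence $m\ge\lambda$, which proves (c). \qed

\subsection{Proof of Lemma \ref{lem:color}}\label{sec:color}

Fix a set $G$ of $k\ge1$ indices, and put $\sigma^2=1-\epsilon$.

\medskip\noindent\emph{Step 1: the inactive colors.}
Given $U$, the $Y_j$ are independent $N(U_j,\sigma^2)$ variables. If $|y|\le2\max\{1,|u|\}$, then
\[
\frac{\sigma^{-1}\phi((y-u)/\sigma)}{\phi(y)}\le\sigma^{-1}e^{yu}\le\sigma^{-1}e^{2|u|+2u^2}\le\sigma^{-1}e^{1/4+6u^2}.
\]
The covariance of $U_G$ has norm at most $2\epsilon$, so $Ee^{6|U_G|^2}\le(1-24\epsilon)^{-k/2}$. The coins contribute a factor $2^{-k}$. For either inactive color, the left side of (\ref{spread}) is therefore at most
\[
\Big\{\frac{e^{1/4}}{2\sigma\sqrt{1-24\epsilon}}\Big\}^kE\,h(X_G)\le E\,h(X_G).
\]

\medskip\noindent\emph{Step 2: reduction for the active colors.}
Put $\mathcal E=\frac12Y_G^T\Delta_GY_G$. Since $(I+\Delta_G)^{-1}\succeq I-\Delta_G$ and $\det(I+\Delta_G)\ge\sigma^{2k}$, the normal density formula gives
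\begin{equation}\label{density}
E\big[h(Y_G)e^{-\mathcal E}\big]\le\sigma^{-k}E\,h(X_G).
\end{equation}
Let $S$ be the class of an active color $(c,v)$, where $v\in\{-1,1\}$. We shall show that
\begin{equation}\label{goal}
P(G\subset S\mid U,Y_G)\le2^{-k}e^{0.38k}e^{-\mathcal E}.
\end{equation}
As $e^{0.38}<2\sigma$, (\ref{density}) and (\ref{goal}) imply (\ref{spread}). Whether every member of $G$ is active is determined by $(U,Y_G)$. We assume that this is so, since otherwise the left side of (\ref{goal}) is zero. Ties among the $|Y_j|$ have probability zero.

\medskip\noindent\emph{Step 3: the Schur complements.}
The inverse of $\Gamma^D$ is a principal submatrix of $(I-10\Delta)^{-1}$. The eigenvalues of $\Gamma^D$ thus lie in $[1-10\epsilon,1+10\epsilon]$, so
\begin{equation}\label{norm}
\|B^D\|\le\epsilon\ \text{ for every } D,\qquad 8\le\kappa_i\le12 .
\end{equation}
Eliminating one more index $i$ gives
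\[
B^{D\cup\{i\}}_{jl}=B^D_{jl}+(10/\Gamma^D_{ii})B^D_{ji}B^D_{li}.
\]
Iterating along the order $\prec$, we obtain
\begin{equation}\label{rec}
b_{jl}=\Delta_{jl}+\sum_{i\prec l}\kappa_ib_{ji}b_{li},\qquad l\prec j.
\end{equation}

In this step and the next, sums and products over $i$ run over active indices. Define
\[
g_i=\sum_{j\in G:\,i\prec j}b_{ji}Y_j,\qquad
d_i=\sum_{j\in G:\,i\prec j}b_{ji}^2Y_j^2,\qquad
w_i=\sum_{j\in G:\,i\prec j}Q_{ji}=Y_ig_i+\tfrac12\kappa_id_i .
\]
Multiply (\ref{rec}) by $Y_jY_l$ and sum over the pairs $l\prec j$ in $G$. This yields
\[
\sum_{l\in G}Y_lg_l=\mathcal E+\tfrac12\sum_i\kappa_i(g_i^2-d_i).
\]
The second term of $w_i$ cancels the $d_i$ with $i\in G$. Dropping the nonnegative terms $\kappa_ig_i^2/2$ with $i\in G$, we get
\begin{equation}\label{energy}
\sum_{i\in G}w_i\ge\mathcal E+\tfrac12\sum_{i\notin G}\kappa_i(g_i^2-d_i).
\end{equation}

\medskip\noindent\emph{Step 4: averaging over the coins.}
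Condition on $(U,Y)$, which fixes the $w_i$. Given the earlier coins, $x^c_j$ is a fair sign. The variables $x_i=vx_i^c$ are therefore independent fair signs.

If $G\subset S$, then for each $j\in G$ we have $x_j=1$ and $\sum_{i\prec j}Q_{ji}x_i\le0$. Summing over $j\in G$ gives $\sum_iw_ix_i\le0$. Hence
\begin{align*}
P(G\subset S\mid U,Y)&\le E\Big[1\{x_j=1\text{ for all }j\in G\}\,e^{-\sum_iw_ix_i}\,\Big|\,U,Y\Big]\\
&=2^{-k}\exp\Big(-\sum_{i\in G}w_i\Big)\prod_{i\notin G}\cosh w_i .
\end{align*}
Since $\cosh w_i\le e^{\kappa_id_i/2}\cosh(Y_ig_i)$, (\ref{norm}) and (\ref{energy}) give
\begin{equation}\label{coins}
P(G\subset S\mid U,Y)\le2^{-k}e^{-\mathcal E}\,\Pi,\qquad
\Pi=\prod_{i\notin G}\cosh(Y_ig_i)\,e^{-4g_i^2+12d_i}.
\end{equation}

\medskip\noindent\emph{Step 5: averaging over the other coordinates.}
It remains to prove that $E(\Pi\mid U,Y_G)\le e^{0.38k}$. Condition on $(U,Y_G)$. For each $i\notin G$, let $\tau_i=|Y_i|$ if $i$ is active and $\tau_i=0$ otherwise. These variables are conditionally independent.

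An active index has $|\xi_i|\ge|Y_i|/2$. The density of $\tau_i$ at $\tau>2$ is thus at most
\[
2\sigma^{-1}\phi(\tau/(2\sigma))\le e^{-\tau^2/8}.
\]
Also, $|\xi_i|\le1$ makes $i$ inactive, so $\tau_i=0$ with conditional probability at least $1/2$. Now lower a level $\tau$ from $\infty$ to $2$, using $1/\tau$ as time, and say that $i$ arrives when $\tau=\tau_i$. Per unit decrease of $\tau$, an index that has not yet arrived has hazard
\begin{equation}\label{hazard}
\lambda_i(\tau)\le2e^{-\tau^2/8}.
\end{equation}

Let $D(\tau)$ be the set of all active indices with $|Y_j|>\tau$, including those in $G$. For each $i\notin G\cup D(\tau)$, define
\[
g_i(\tau)=\sum_{j\in G\setminus D(\tau)}B^{D(\tau)}_{ji}Y_j,\qquad
d_i(\tau)=\sum_{j\in G\setminus D(\tau)}\big(B^{D(\tau)}_{ji}Y_j\big)^2,
\]
and
\[
\ell_i(\tau)=\big\{\log\cosh(\tau g_i(\tau))-4g_i(\tau)^2\big\}_++12d_i(\tau).
\]
Set these quantities to zero after $i$ has arrived. They are predictable, because they depend only on $Y_G$ and the earlier arrivals. For an active $i\notin G$ we have $g_i(\tau_i)=g_i$ and $d_i(\tau_i)=d_i$. Therefore
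\[
\Pi\le\exp\Big\{\sum_{i\notin G:\,\tau_i>2}\ell_i(\tau_i)\Big\}.
\]

Each $j\in G\setminus D(\tau)$ has $|Y_j|\le\tau$. By (\ref{norm}), with sums now taken over all $i\notin G$,
\[
\sum_ig_i(\tau)^2\le\epsilon^2\tau^2k,\qquad
\sum_id_i(\tau)\le\epsilon^2\tau^2k,\qquad
d_i(\tau)\le\epsilon^2\tau^2 .
\]
The bounds $\log\cosh y\le|y|$ and $\log\cosh y\le y^2/2$ give, respectively, for $\tau\ge2$,
\[
\ell_i(\tau)\le\frac{\tau^2}{16}+12\epsilon^2\tau^2\le\frac{\tau^2}{12},
\qquad
\sum_i\ell_i(\tau)\le\Big(\frac{\tau^2}2+12\Big)\epsilon^2\tau^2k\le4\epsilon^2\tau^4k .
\]
Using $e^\ell-1\le\ell e^\ell$ and (\ref{hazard}), we obtain the deterministic bound
\[
\Lambda:=\int_2^\infty\sum_i\big(e^{\ell_i(\tau)}-1\big)\lambda_i(\tau)\,d\tau
\le8\epsilon^2k\int_0^\infty\tau^4e^{-\tau^2/24}\,d\tau\le0.38k,
\]
because the last integral equals $\frac32\sqrt{2\pi}\,12^{5/2}<1880$.

No two indices arrive together. Consequently,
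\[
\exp\Big\{\sum_{i\notin G:\,\tau_i>2}\ell_i(\tau_i)-\Lambda\Big\}
\]
is the terminal value of the exponential local martingale of the arrival processes. This local martingale is nonnegative and starts at one, so its terminal mean is at most one. Thus $E(\Pi\mid U,Y_G)\le e^{0.38k}$. Together with (\ref{coins}), this proves (\ref{goal}). \qed

\subsection{Proof of Lemma \ref{lem:two}}\label{sec:two}

For Bernoulli coordinates, the lemma and its signed kernel argument are due to \cite{Li}. We give the version needed here. The passage from sets to a coupling uses many independent copies, in the spirit of J.~Liu's tensorization argument as presented by \cite{vH}.

Let $\mathsf N$ be the $N(0,1)$ law. Take a compact set $\mathcal A\subset\R^p$ with $a=P(X\in\mathcal A)>0$, and let $f$ be its indicator. Let $E_j$ integrate coordinate $j$ against $\mathsf N$, and define pointwise
\[
f_G=\prod_{j\in G}(I-E_j)\prod_{j\notin G}E_j\,f .
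\]
These are the orthogonal Hoeffding components of $f$. Hence $f_\emptyset=a$ and
\[
\sum_{G\ne\emptyset}Ef_G(X_G)^2=a(1-a).
\]

For a fixed pair $(y,S)$, let $\nu$ be the product of the following signed measures on $\R^2$:
\[
\nu_j=\mathsf N\otimes\mathsf N-1\{j\in S\}\,(\delta_{y_j}-\mathsf N)\otimes(\delta_{y_j}-\mathsf N).
\]
For $j\in S$, this equals $\delta_{y_j}\otimes\mathsf N+\mathsf N\otimes\delta_{y_j}-\delta_{y_j}\otimes\delta_{y_j}$. So $\nu$ is supported on the pairs $(x,x')$ that cover $(y,S)$, meaning that $y_j\in\{x_j,x_j'\}$ for all $j\in S$. If no pair in $\mathcal A^2$ covers $(y,S)$, then
\[
0=\int f(x)f(x')\,d\nu=\sum_{G\subset S}(-1)^{|G|}f_G(y_G)^2,
\]
and hence $a^2\le\sum_{\emptyset\ne G\subset S}f_G(y_G)^2$. Markov's inequality and (\ref{spread}) now give
\begin{equation}\label{sets}
P\{\text{no pair in $\mathcal A^2$ covers }(Y,S)\}\le(1-a)/a .
\end{equation}

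Take $n$ independent copies of $(Y,S)$. Their concatenation is spread, as one sees by integrating one copy at a time. By the law of large numbers and inner regularity, there are compact sets $\mathcal A_n\subset(\R^p)^n$ of standard normal measure at least $3/4$ with the following property. Uniformly on $\mathcal A_n$, the empirical law of the $n$ blocks is within $o(1)$ of $N_p(0,I)$ in the bounded Lipschitz metric.

By (\ref{sets}), the concatenation is covered by a pair in $\mathcal A_n^2$ with probability at least $2/3$. With probability tending to one, its empirical law is also within $o(1)$ of the law of $(Y,S)$. For each large $n$, fix a realization with both properties, and fix a covering pair.

Consider the empirical law of the resulting $n$ quadruples $(y,S,x,x')$. These laws are tight because their marginals converge. Any subsequential limit has the law of $(Y,S)$ on its first two components and a standard normal law on each of the other two. The covering condition defines a closed set, so it holds almost surely under the limit. \qed

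\subsection{Proofs of Corollaries \ref{cor:field} and \ref{cor:cost} and Proposition \ref{prop:factor}}

\emph{Corollary \ref{cor:field}.} If $m$ families cover the field, every finite principal submatrix has norm at most $m$ by Theorem \ref{thm:main}(c). The operator is then bounded. Conversely, if it is bounded, there is a single $m$ such that the first $n$ coordinates can be covered by $m$ samples for every $n$. Extend each such coupling to infinite sequences with the required marginal laws. These joint laws on $(\R^{\mathbb N})^{m+1}$ have fixed marginals and are therefore tight. For each $j$, the closed condition $Z_j\in\{X_j^1,\dots,X_j^m\}$ holds almost surely under any subsequential limit. \qed

\medskip\noindent
\emph{Corollary \ref{cor:cost}.} Under a cover by $m$ samples, monotonicity and subadditivity give $T(Z)\le\sum_{a=1}^mT(X^a)$. A union bound proves the first claim. Likewise, $T(Z)\le\sum_gT_{J_g}(Z)$, and each term is at most a sum of twelve variables distributed as $T_{J_g}(X)$. \qed

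\medskip\noindent
\emph{Proposition \ref{prop:factor}.} Cover $Y$ by $\chi(\Sigma_0)$ samples, independently of $W$. For each such sample $X$, put $Y_j'=b_j^TW+a_jX_j$. The vectors $Y'$ together contain every coordinate of $Z$.

Since $|b_j|^2+a_j^2=1$, the Cauchy--Schwarz inequality gives $(b_j^TW+a_jx)^2\le|W|^2+x^2$ for all $x$. Given $W$ with $|W|^2\le w$, the $Y_j'$ are therefore independent with densities at most $n\phi$, where $n=\lceil e^{w/2}/a\rceil$. Assign the indices independently and uniformly to $n$ classes, and make all classes empty if $|W|^2>w$. Each class is spread together with $Y'$, so Lemma \ref{lem:two} covers it by two samples. \qed

\subsection{Proof of Theorem \ref{thm:fnp}}

The left side of (\ref{unif}) is at most $2pq$, since $0\le\FP(t)\le\FP(t_0)$. For the other bound, monotone convergence allows us to assume that $\mathcal T$ is finite. Let $\|\cdot\|_\infty$ be the maximum norm on $\R^{\mathcal T}$, and let $e_j$ be fair signs independent of everything else.

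First fix $J\subset I_0$ with $\|\Sigma_J-I\|\le\epsilon$, and bounded measurable functions $f_j:\R\to\R^{\mathcal T}$. We claim that
\begin{equation}\label{symm}
E\Big\|\sum_{j\in J}\{f_j(Z_j)-Ef_j(Z_j)\}\Big\|_\infty\le26\,E\Big\|\sum_{j\in J}e_jf_j(X_j)\Big\|_\infty .
\end{equation}
Write $Z_J=U+\xi$ as in (\ref{split}), with $\Delta=\Sigma_J-I$. Take an independent $U'\sim N(0,(1-\epsilon)I-\Delta)$. Then $U+U'$ is standard normal, and
\[
E\{f_j(Z_j)\mid U\}=E\{f_j(U_j+U_j')\mid U\}.
\]
Add and subtract these conditional means on the left side of (\ref{symm}). To the deviations from the conditional means, apply symmetrization given $U$. To the conditional means, apply Jensen's inequality and then symmetrization. The resulting bound is
\[
2E\Big\|\sum_{j\in J}e_jf_j(Z_j)\Big\|_\infty+2E\Big\|\sum_{j\in J}e_jf_j(X_j)\Big\|_\infty .
\]
By Theorem \ref{thm:main}(a), the first sum splits into twelve sums of the form $\sum_{j\in S_a}e_jf_j(X^a_j)$, with $(S_a,X^a)$ independent of the signs. Adding the omitted terms can only increase the expected norm, by Jensen's inequality in the signs. This proves (\ref{symm}).

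Now let $J\subset I_0$ be random and independent of $Z$. Suppose that $\|\Sigma_J-I\|\le\epsilon$ always holds and that $\theta_j=P(j\in J)>0$ for $j\in I_0$. Take $f_j(x)=\theta_j^{-1}(1\{x>t_j\})_{t\in\mathcal T}$. Averaging the centered sum in (\ref{symm}) over $J$ gives the process $\FP(t)-E\,\FP(t)$.

For fixed $X$ and fixed weights $a_j$, the entropy bound for VC classes and the entropy integral inequality \citep[Theorem 2.6.4 and Corollary 2.2.8]{vdVW} give
\[
E_e\sup_{t\in\mathcal T}\Big|\sum_je_ja_j1\{X_j>t_j\}\Big|\le C\Big(V\sum_ja_j^2\Big)^{1/2}.
\]
Apply this with $a_j=\theta_j^{-1}1\{j\in J,\ X_j>t_0\}$. By (\ref{symm}) and Jensen's inequality,
\begin{equation}\label{theta}
E\sup_{t\in\mathcal T}|\FP(t)-E\,\FP(t)|\le C\Big(Vq\sum_{j\in I_0}\theta_j^{-1}\Big)^{1/2}.
\end{equation}

We make two choices of $J$. The first is the intersection of $I_0$ with a uniformly chosen group from (\ref{paving}). It gives $\sum_j\theta_j^{-1}\le Cp\|\Sigma\|$.

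For the second, put $n_j=\sum_i|\sigma_{ij}|$. Include each $j\in I_0$ in a set $D$ independently with probability $\epsilon/(2n_j)$, and let
\[
J=\Big\{j\in D:\sum_{i\in D\setminus\{j\}}|\sigma_{ij}|n_i\le\epsilon n_j\Big\}.
\]
The Schur test with weights $n_j$ gives $\|\Sigma_J-I\|\le\epsilon$. The sum in the display is independent of the event $\{j\in D\}$ and has mean at most $\epsilon n_j/2$. Hence $\theta_j\ge\epsilon/(4n_j)$, and $\sum_j\theta_j^{-1}\le Cp^2\bar\rho$. Using the better choice in (\ref{theta}) proves (\ref{unif}).

Finally, observe that
\[
\widehat{\FNP}(t)-\FNP(t)=-\frac{\FP(t)-E\,\FP(t)}{s}+\frac1s\sum_{j\in I_1}\bar\Phi(t_j),
\]
and that the last term lies in $[0,q]$. By (\ref{unif}) and Markov's inequality, with probability at least $1-\alpha$,
\[
\FNP(t)-\omega\le\widehat{\FNP}(t)\le\FNP(t)+\omega+q\qquad\text{for all }t\in\mathcal T .
\]
The left inequality gives (i), which is trivial when all variables are selected. The right inequality shows that every rule in (ii) is among those over which $R$ is minimized. \qed

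\begin{thebibliography}{99}

\bibitem[Alweiss et al.(2021)]{ALS}
Alweiss, R., Y.~P. Liu, and M.~Sawhney (2021). Discrepancy minimization via a self-balancing walk. In {\em Proceedings of the 53rd ACM Symposium on Theory of Computing}.

\bibitem[Azriel and Schwartzman(2015)]{AS}
Azriel, D. and A.~Schwartzman (2015). The empirical distribution of a large number of correlated normal variables. {\em Journal of the American Statistical Association} 110, 1217--1228.

\bibitem[Chen et al.(2015)]{CDP}
Chen, W.-K., N.~Dafnis, and G.~Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\em Advances in Mathematics} 280, 643--689.

\bibitem[Delattre and Roquain(2016)]{DR}
Delattre, S. and E.~Roquain (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. {\em Bernoulli} 22, 302--324.

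\bibitem[Donoho and Jin(2004)]{DJ}
Donoho, D. and J.~Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\em The Annals of Statistics} 32, 962--994.

\bibitem[Hou(2019)]{Hou}
Hou, J. (2019). Empirical process of multivariate Gaussian under general dependence. arXiv:1910.09319.

\bibitem[Hua et al.(2026)]{HST}
Hua, D.~M., A.~Song, and S.~Tudose (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.

\bibitem[Janson(2004)]{Janson}
Janson, S. (2004). Large deviations for sums of partly dependent random variables. {\em Random Structures \& Algorithms} 24, 234--248.

\bibitem[Jeng and Hu(2020)]{JH}
Jeng, X.~J. and Y.~Hu (2020). Weak signal inclusion under sparsity and dependence. arXiv:2006.15667.

\bibitem[Li(2026)]{Li}
Li, C. (2026). On $p$-spread measures. arXiv:2609.08967.

\bibitem[Li and Ji(2005)]{LiJi}
Li, J. and L.~Ji (2005). Adjusting multiple testing in multilocus analyses using the eigenvalues of a correlation matrix. {\em Heredity} 95, 221--227.

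\bibitem[Liggett et al.(1997)]{LSS}
Liggett, T.~M., R.~H. Schonmann, and A.~M. Stacey (1997). Domination by product measures. {\em The Annals of Probability} 25, 71--95.

\bibitem[Lov\'asz(1978)]{Lovasz}
Lov\'asz, L. (1978). Kneser's conjecture, chromatic number, and homotopy. {\em Journal of Combinatorial Theory, Series A} 25, 319--324.

\bibitem[Marcus et al.(2015)]{MSS}
Marcus, A.~W., D.~A. Spielman, and N.~Srivastava (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. {\em Annals of Mathematics} 182, 327--350.

\bibitem[van der Vaart and Wellner(1996)]{vdVW}
van der Vaart, A.~W. and J.~A. Wellner (1996). {\em Weak Convergence and Empirical Processes}. Springer.

\bibitem[van Handel(2025)]{vH}
van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

\end{thebibliography}

\end{document}
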